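# The Optimal Tradeoff between Band Occupancy and Waiting Time for Simultaneous Transmissions under Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holding packets back until they can be sent together saves airtime but adds delay. We determine the best possible tradeoff, up to an additive logarithm, for any finite set of independent Poisson flows that share a band through finitely many simultaneous transmission modes of fixed durations. The scheduler is central and causal, knows the rates, and may leave packets out of a mode. The least feasible band occupancy $\beta^*$ is the value of a linear program and is assumed to be below one. If the dual program has a unique solution, $\beta^*$ is attained with a finite mean waiting time. Otherwise, for a fixed system, the least mean waiting time at occupancy $\beta^*+\varepsilon$ is $K/(\Lambda\varepsilon)+O(\log(1/\varepsilon))$ as $\varepsilon\to0$. Here $\Lambda$ is the total arrival rate, and $K>0$ is given by a variational formula on the set of dual solutions, whose dimension $k$ is arbitrary. We find $K$ in closed form for $k=1$ and prove that $K\le k\beta^*/2$, where the factor $1/2$ is best possible. The results cover full-duplex cells with any pattern of inter-user interference.

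## I. Introduction

A full-duplex link saves airtime only when both ends have a packet to send. Kobayashi, Saruwatari, and Watanabe [1] therefore proposed a buffering time, during which a node waits for traffic in the opposite direction. They bounded the band occupancy and the mean waiting time of one such rule for two nodes. A designer needs to know more: how much waiting does a given band occupancy require under the *best* rule, when there are many terminals and only certain packets can be sent together?

Related tradeoffs have been studied in wireless networks. In [2], threshold rules were shown to be optimal for a slotted relay that combines two flows. In [3]–[6], the order of growth of the delay near the minimum transmission cost was studied. In particular, a delay of $O(1/\varepsilon)$ suffices at excess cost $\varepsilon$ [4], and this order can be necessary for a single queue [6].

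Waiting for partners also occurs in bin packing [7] and dynamic matching [8], [9]. In these models, waste can be avoided with a bounded mean backlog when the arrival rates are in general position. This condition fails when several bottlenecks are equally loaded. Symmetrical traffic, the main case in [1], is such a tie.

Ties lead to Brownian control problems [10], [11]. For networks with several bottlenecks, convergence of discounted optimal costs was proved in [12], without a rate. A logarithmic optimality gap in steady state was obtained in [13] for a single bottleneck. We know of no earlier result that gives the leading constant of the present tradeoff for a general system, or an additive logarithmic error with arbitrarily many tied bottlenecks.

This study gives both, for the finite Poisson systems with $\beta^*<1$ defined in Section II. Its contributions are the following.

- When bottlenecks are tied, the optimal mean waiting time is $K/(\Lambda\varepsilon)+O(\log(1/\varepsilon))$ (Theorem 5). The lower bound holds even if packets may be split and started at different times. The upper bound is achieved with whole packets that start together.
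- Without a tie, $\beta^*$ is attained with a finite mean waiting time (Theorem 4). This is the counterpart of [7]–[9] for a shared band. Near a tie, we obtain a two-term expansion of the optimal weighted sum of occupancy and backlog (Theorem 3).
- We bound $K$ on both sides by explicit geometric quantities (Lemma 5) and evaluate it for several multi-user full-duplex cells.

The reduction to bottleneck workloads follows [10], and the formula for $K$ is an eigenvalue problem of the kind studied in [14]. Smoothing of value functions and comparison of generators are known tools [15], [16]. The logarithmic error comes from two further steps: a correction that exchanges the Poisson and Brownian generators while assuming only bounded second derivatives (Lemma 3), and a policy that follows a reference process with logarithmic extra backlog (Theorem 1).

Section II defines the model. Section III treats the band occupancy when backlog has a price, and Section IV derives the optimal mean waiting time. Section V evaluates particular systems, and Section VI concludes.

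## II. System Model

Consider $n$ flows that share one band. Their packets arrive as independent Poisson processes with rates $\lambda_i>0$, and $\Lambda=\sum_i\lambda_i$. The system starts empty.

A *mode* is a nonzero vector $s\in\mathbb Z_+^n$. It carries $s_i$ packets of flow $i$ in time $b_s>0$. The set of modes is finite and contains every unit vector $e_i$. Packets may be left out: if $s$ is a mode and $s'\le s$ is a nonzero vector in $\mathbb Z_+^n$, then $s'$ is a mode and $b_{s'}\le b_s$. The link in [1] has the modes $(1,0)$, $(0,1)$, and $(1,1)$, each of duration 1.

Following the distinction made in [1], we consider two systems.

1) Practical System

   One transmission takes place at a time. Its packets start together, hold the band for $b_s$ without interruption, and then leave.

2) Ideal System

   The mode may change at any instant, and packets may be split. In mode $s$, flow $i$ is sent at a rate of at most $s_i/b_s$. A packet leaves once all of it has been sent. Every practical schedule is also an ideal schedule.

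A policy knows the rates and the past of all queues, but not future arrivals. It may randomize and may leave the band idle. Let $B(T)$ be the busy time in $[0,T]$ and $N(t)$ the number of packets present. The band occupancy, the mean backlog, and the mean waiting time (defined through Little's formula) are

$$\beta=\limsup_{T\to\infty}\frac{\mathrm E[B(T)]}{T},\qquad L=\limsup_{T\to\infty}\frac1T\int_0^T\mathrm E[N(t)]\,dt,\qquad W=\frac L\Lambda .$$

The least airtime per unit time that carries a rate vector $r\ge0$ is

$$\Phi(r)=\min\Big\{\sum_s b_sx_s:\ x\ge0,\ \sum_s x_s s=r\Big\}=\max_{y\in P}\,y\cdot r, \tag{1}$$

where $P=\{y\ge0: y\cdot s\le b_s\text{ for all modes }s\}$. This is linear programming duality. We may require $y\geq0$ because packets can be left out.

We assume that $\beta^*=\Phi(\lambda)<1$. Let $Y^*$ be the set of maximizers in (1) at $r=\lambda$, and let $k=\dim Y^*$. We say that bottlenecks are *tied* if $k\ge1$. Our object is

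$$W^*(\varepsilon)=\inf\{W:\ \beta\le\beta^*+\varepsilon\}.$$

For $\theta\in\mathbb R^n$, define

$$\eta(\theta)=\sup_u\ \inf_{q\ge0}\Big\{\theta\cdot\nabla u(q)+\frac12\sum_i\lambda_i\,\partial_i^2u(q)+\sum_iq_i\Big\},\qquad K=\frac{\eta(0)^2}{4}, \tag{2}$$

where $u$ ranges over the functions in $C^2(\mathbb R^n)$ whose gradient lies in $Y^*$ everywhere.

The proofs use the following notation. Fix $y_0$ in the relative interior of $Y^*$ and put $Y=Y^*-y_0$. Let $\mathcal V$ be the span of $Y$ and $\Pi$ the orthogonal projection onto $\mathcal V$. Note that $\Pi\lambda=0$. Define

$$\sigma(x)=\max_{y\in Y}y\cdot x,\qquad h(x)=\min\Big\{\sum_iq_i:\ q\ge0,\ \Pi q=\Pi x\Big\}.$$

We interpret $\Pi x$ as the imbalance among the tied bottlenecks. Then $\sigma$ measures the airtime spent on removing an imbalance, and $h$ is the smallest backlog that has this imbalance. The function $h$ is finite because $x+t\lambda\ge0$ for large $t$. Both functions are convex, positively homogeneous, and bounded above and below by positive multiples of $|\Pi x|$.

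Let $\mathcal U$ be the class of functions with $u(x)-u(x')\le\sigma(x-x')$ for all $x,x'$. Its members depend only on $\Pi x$, and it is closed under averaging of translates. A differentiable $u$ belongs to $\mathcal U$ exactly when $\nabla u\in Y$. Subtracting $y_0\cdot x$ from the functions in (2) gives $\eta(\theta)=y_0\cdot\theta+\eta_0$, where

$$\eta_0=\sup_{U\in\mathcal U\cap C^2}I(U),\qquad I(U)=\inf_{x\in\mathbb R^n}\Big\{\theta\cdot\nabla U+\frac12\sum_i\lambda_i\partial_i^2U+h\Big\}. \tag{3}$$

## III. Band Occupancy

This section minimizes $\beta+L/R^2$ for a large parameter $R$. Lemmas 1 and 2 prepare a simplified control problem. Theorems 1 and 2 bound the true optimum from above and below by its value. Lemmas 3 and 4 then evaluate that value.

To include nearly tied traffic, we fix $\theta$ and let the arrival rates in this section be $\mu=\lambda+\theta/R$. The objects $\beta^*$, $Y$, $\sigma$, and $h$ still refer to $\lambda$. Throughout, $R$ is sufficiently large, and $C,c$ denote positive constants that depend only on the modes, $\lambda$, and $\theta$. Since $\Pi\lambda=0$,

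$$|\mu\cdot p|\le C/R\qquad\text{for all }p\in Y. \tag{4}$$

**Lemma 1 (Local Airtime and Smallest Backlog):** *There is $\kappa>0$ such that $|\xi|\le\kappa$ implies $\lambda+\xi>0$ and*

$$\Phi(\lambda+\xi)=\beta^*+y_0\cdot\xi+\sigma(\xi)\le\bar\beta,\qquad \bar\beta:=(1+\beta^*)/2. \tag{5}$$

*There is also a Lipschitz map $q:\mathcal V\to\mathbb R_+^n$ with $\Pi q(x)=x$ and $\sum_iq_i(x)=h(x)$.*

*Proof:* A vertex of $P$ that is not optimal at $\lambda$ remains non-optimal near $\lambda$, which gives (5).

For the second claim, let $q(x)$ minimize $(\sum_iq_i,q_1,\dots,q_n)$ lexicographically subject to $q\ge0$ and $\Pi q=x$. The value of a linear program is Lipschitz in its right-hand side on the set where it is finite. Applying this to the successive minimizations shows that each $q_i$ is Lipschitz. ■

The simplified problem keeps only the imbalance and allows it to be corrected instantly. Write

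$$\mathcal Au(x)=\sum_i\mu_i\,[u(x+e_i)-u(x)].$$

**Lemma 2 (Reference Process):** *There are a number $g=g(R)\le C/R$ and a convex $v\in\mathcal U$ such that*

$$g-h/R^2\le\mathcal Av\le g\quad\text{on }\mathbb R^n, \tag{6}$$

$$\inf_x\,(\mathcal Au+h/R^2)\le g\quad\text{for every }u\in\mathcal U. \tag{7}$$

*There is also a stationary process $z(t)\in\mathcal V$ with $|z|\le CR$, generated causally from the arrivals and independent randomness. It changes only at arrivals. At an arrival of flow $i$, it moves from $z$ to $z+\Pi e_i-d$ for a correction $d\in\mathcal V$. The expected sum $\gamma$ of $\sigma(d)$ per unit time satisfies*

$$\gamma+\mathrm E[h(z)]/R^2=g. \tag{8}$$

*Proof:* See Appendix A. ■

A practical system cannot follow $z$ instantly, so we follow it at a bounded speed. Let $A(t)$ be the vector of arrival counts and put $\hat A(t)=A(t)-\lambda t$. The scheduler maintains the counters

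$$X(t)=\hat A(t)-\int_0^t\xi,\qquad \omega=\Pi X,\qquad \zeta=X-q(\omega)\in\mathcal V^\perp .$$

The steering term is $\xi=\xi'+\xi''$, with $\xi'\in\mathcal V$ and $\xi''\in\mathcal V^\perp$. Let $\ell$ be a Lipschitz constant of $q$, and put $\kappa_2=\kappa/(3\sqrt n)$ and $\kappa_1=\kappa_2/(2+2\ell)$. The index $j$ in Algorithm 1 refers to an orthonormal basis of $\mathcal V^\perp$.

---

**Algorithm 1** Buffering with backlog price $1/R^2$

1. Update $z$ at each arrival as in Lemma 2.
2. Set $\xi'=\kappa_1(\omega-z)/|\omega-z|$, or $\xi'=0$ if $\omega=z$.
3. Set $\xi''_j=\kappa_2\max\{-1,\min\{1,\zeta_j\}\}$.
4. Put $r=(1+R^{-2})\lambda+\xi$. Let $x_s(t)$ solve (1), using the first optimal basis in a fixed order.
5. Whenever $\int_0^tx_s$ reaches a new positive integer, issue a *ticket* with $s_i$ places for flow $i$. Fill as many places as possible with the oldest unassigned packets.
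6. Transmit the tickets in order of issue, leaving out empty places.

---

**Theorem 1 (An Upper Bound in the Practical System):** *Algorithm 1 satisfies*

$$\beta+L/R^2\le y_0\cdot\mu+g+CR^{-2}\log R .$$

*Proof:* Let $\langle\cdot\rangle$ denote the upper limit of time-averaged expectations.

First, we bound $\omega-z$. This vector jumps by $d$ at each arrival. Between arrivals, it moves straight toward zero at speed $\kappa_1$ and stops there. Thus $\sigma(\omega-z)$ jumps upward by at most $\sigma(d)$ and decreases at rate $\sigma(\xi')$. Since $\sigma(\xi')\ge c$ whenever $\omega\ne z$, and $\gamma\le g\le C/R$,

$$\langle\sigma(\xi')\rangle\le\gamma,\qquad\langle\mathbf 1\{\omega\ne z\}\rangle\le C/R. \tag{9}$$

Let $R_1=CR$ bound $|z|$ and put $D=(|\omega|-2R_1)^+$. As a function of $\omega$, $D^2$ has a 2-Lipschitz gradient of norm $2D$. Because $|\Pi\mu|\le C/R$, arrivals contribute at most $C+CD/R$ to its drift. When $D>0$, the cosine of the angle between $\omega$ and $\omega-z$ is at least $1/3$, so steering contributes at most $-2\kappa_1D/3$. For large $R$, this gives

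$$\mathrm E[D(T)^2]+\frac{\kappa_1}{2}\int_0^T\mathrm E[D]\,dt\le CT .$$

Hence $\mathrm E|\omega(T)|=o(T)$ and $\langle D\rangle\le C$. The inequality $|\omega-z|\le3R_1\mathbf 1\{\omega\ne z\}+D$ and (9) now yield

$$\langle|\omega-z|\rangle\le C. \tag{10}$$

Second, we bound $\zeta$. We have $\zeta(0)=0$ and $\zeta=\Xi-\int\xi''$, where $\Xi=\hat A-\int\xi'-q(\omega)$. The process $\Xi$ does not depend on $\xi''$, so step 3 defines a unique solution. For $t'\le t$,

$$|\Xi(t)-\Xi(t')|\le(1+\ell)\,|\hat A(t)-\hat A(t')|+\kappa_2(t-t')/2 .$$

If $\zeta_j(t)>1$, then $\xi''_j=\kappa_2$ ever since $\zeta_j$ was last at most 1. The case $\zeta_j(t)<-1$ is symmetric. Therefore

$$|\zeta_j(t)|\le1+\sup_{t'\le t}\big\{(1+\ell)\,|\hat A(t)-\hat A(t')|-\kappa_2(t-t')/2\big\}.$$

The drift $\theta/R$ of $\hat A$ is small, so Chernoff bounds give this supremum an exponential tail. During one unit of time, $\zeta$ changes by at most $C$ plus $C$ times the number of arrivals. Thus, uniformly in $t$ and $R$,

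$$\mathrm P\Big\{\sup_{[t,t+1]}|\zeta|>a\Big\}\le Ce^{-ca}. \tag{11}$$

Third, we bound the backlog. Our choice of constants gives $|r-\lambda|\le\kappa$, so (5) applies. In any interval, the number of tickets of mode $s$ is within one of $\int x_s$. The tickets issued in an interval of length $t$ therefore need at most $\bar\beta t+C$ airtime. It follows that at most $C$ packets are on unfinished tickets at any time.

The number of unassigned packets of flow $i$ is the largest excess of arrivals over offered places in an interval ending at the present time. It is at most

$$C+\sup_{t'\le t}\big\{X_i(t)-X_i(t')-\lambda_i(t-t')/R^2\big\}.$$

Since $X=q(\omega)+\zeta$ and $q\ge0$,

$$N(t)\le h(\omega(t))+n|\zeta(t)|+n\sup_{t'\le t}\big\{|\zeta(t')|-c(t-t')/R^2\big\}+C .$$

Summing (11) over unit intervals shows that the last supremum exceeds $a$ with probability at most $CR^2e^{-ca}$. Its mean is thus at most $C\log R$. With (10), we obtain $L\le\mathrm E[h(z)]+C\log R$.

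Finally, $B(T)\le\int_0^T\Phi(r)$, and (5) gives

$$\Phi(r)=(1+R^{-2})\beta^*+y_0\cdot\xi+\sigma(\xi').$$

Moreover, $\mathrm E\int_0^T\xi=\theta T/R-\mathrm E[X(T)]$ and $\mathrm E|X(T)|=o(T)$. By (9), $\beta\le y_0\cdot\mu+\gamma+R^{-2}$. The theorem follows from (8). ■

**Theorem 2 (A Lower Bound in the Ideal System):** *Every policy satisfies $\beta+L/R^2\ge y_0\cdot\mu+g$.*

*Proof:* We may assume $L<\infty$. Let $Q(t)\in\mathbb R_+^n$ be the unsent amounts, so that $h(Q)\le\sum_iQ_i\le N$. Put $\tilde v(x)=y_0\cdot x+v(x)$. Then

$$\tilde v(x)-\tilde v(x')\le\max_{y\in Y^*}y\cdot(x-x').$$

Because $Y^*\subset P$, transmission reduces $\tilde v(Q)$ by at most the airtime used. Arrivals increase it at the expected rate $y_0\cdot\mu+\mathcal Av(Q)$. By (6),

$$\mathrm E[\tilde v(Q(T))]-\tilde v(0)\ge(y_0\cdot\mu+g)T-R^{-2}\int_0^T\mathrm E[N]\,dt-\mathrm E[B(T)].$$

The left side is at most $C\,\mathrm E[N(T)]$, which is bounded along some sequence $T\to\infty$. Divide by $T$ and pass to the limit along this sequence. ■

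It remains to compare $g$ with $\eta_0$. Define the Brownian generator $\mathcal Gu=\mu\cdot\nabla u+\frac12\sum_i\mu_i\partial_i^2u$. For smooth $u$,

$$(\mathcal A-\mathcal G)u(x)=\frac12\sum_i\mu_i\int_0^1(1-a)^2\,\partial_i^3u(x+ae_i)\,da . \tag{12}$$

We have no useful bound on the third derivatives of the optimal functions. The next lemma cancels this remainder instead.

**Lemma 3 (Exchange of Generators):** *There is a smooth, compactly supported probability density $\psi$ with the following property. Let $(\mathcal L,\mathcal L')$ be $(\mathcal A,\mathcal G)$ or $(\mathcal G,\mathcal A)$. If $u\in\mathcal U\cap C^2$ and $\|\nabla^2u\|_\infty\le M/R$, then there is a smooth $w\in\mathcal U$ with*

$$\|\nabla^2w\|_\infty\le C_M/R,\qquad\|\mathcal L'w-\psi*\mathcal Lu\|_\infty\le C_MR^{-2}\log R,$$

*where $C_M$ does not depend on $u$ or $R$.*

*Proof:* Let $\psi=\varphi*\chi*\chi*\chi$, where $\varphi$ is a smooth, compactly supported density and $\chi$ is uniform on the unit cube. The semigroup of $\mathcal L'$ is $S_tf(x)=\mathrm E[f(x+Z_t)]$. The coordinates of $Z_t$ are independent, Poisson or Gaussian, with mean and variance $\mu_it$. We claim that

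$$\|\nabla^jS_t\psi\|_{L^1}\le C(1+t)^{-j/2},\qquad j=1,2,3. \tag{13}$$

For $t\le1$, this follows from the smoothness of $\psi$. For $t>1$, write $S_t\psi=\varphi*(S_{t/3}\chi)^{*3}$ and place the derivatives on different factors $S_{t/3}\chi$. The measure $\partial_i\chi$ is the difference of a probability measure and its translate by $e_i$. Hence the variation norm of $\partial_iS_{t/3}\chi$ is at most that of the difference between the laws of $Z_{t/3}$ and $Z_{t/3}+e_i$. This is $O(t^{-1/2})$, because each coordinate is unimodal with largest mass or density $O(t^{-1/2})$. This proves (13).

Put $F=(\mathcal L'-\mathcal L)(\psi*u)$. By (12), $S_tF$ is a combination, with bounded total weight, of translates of $(\partial_iS_t\psi)*\partial_i^2u$. Thus

$$\|\nabla^jS_tF\|_\infty\le C_MR^{-1}(1+t)^{-(j+1)/2},\qquad j=0,1,2. \tag{14}$$

Define

$$\tilde w=\psi*u+\int_0^{R^2}S_tF\,dt .$$

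Since $\mathcal L'S_tF=\frac{d}{dt}S_tF$, we have the identity

$$\mathcal L'\tilde w=\psi*\mathcal Lu+S_{R^2}F .$$

By (14), the last term is $O(R^{-2})$. The integral in $\tilde w$ has Hessian $O(R^{-1})$ and gradient $O(R^{-1}\log R)$. This gradient lies in $\mathcal V$, because all our operations preserve dependence on $\Pi x$ alone.

The set $Y$ contains a neighborhood of zero in $\mathcal V$. Hence $\nabla\tilde w\in(1+\delta)Y$ for some $\delta=O(R^{-1}\log R)$, and $w=\tilde w/(1+\delta)$ belongs to $\mathcal U$. By (4) and the Hessian bound, $\mathcal Lu=O(R^{-1})$. The division therefore changes $\mathcal L'\tilde w$ by $O(R^{-2}\log R)$. ■

**Lemma 4 (Value of the Reference Problem):** *The constant $\eta_0$ is finite, and $|Rg-\eta_0|\le CR^{-1}\log R$.*

*Proof:* The rescaling $u(x)=RU(x/R)$ preserves $\mathcal U$ and gives

$$R\,\inf_x(\mathcal Gu+h/R^2)=I(U)+O(\|\nabla^2U\|_\infty/R). \tag{15}$$

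Convolution with a fixed compactly supported density changes $h$ by at most a constant. Lemma 3, (7), and (15) therefore show that

$$Rg\ge I(U)-C_MR^{-1}\log R\qquad\text{if }U\in\mathcal U\cap C^2,\ \|\nabla^2U\|_\infty\le M. \tag{16}$$

For the other direction, let $p$ be a subgradient of $v$ at $x$. Then $p\in Y$, and $f(a)=v(x+a)-v(x)-p\cdot a$ is convex, nonnegative, and depends only on $\Pi a$. By (4) and (6),

$$\sum_i\mu_if(e_i)=\mathcal Av(x)-\mu\cdot p\le C/R .$$

Thus $f\le C/R$ on the convex hull of the vectors $\Pi e_i$. These vectors span $\mathcal V$ and satisfy $\sum_i\lambda_i\Pi e_i=0$, so their hull contains a neighborhood of zero in $\mathcal V$. Hence $0\le f\le C/R$ on a fixed ball about zero in $\mathbb R^n$.

Let $u$ be the convolution of $v$ with a smooth density supported in that ball. Affine functions do not contribute to its Hessian, so $\|\nabla^2u\|_\infty\le C/R$. By (6), $\mathcal Au+h/R^2\ge g-C/R^2$. Lemma 3 and (15) now give a smooth $U_R\in\mathcal U$ with

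$$\|\nabla^2U_R\|_\infty\le M_0,\qquad I(U_R)\ge Rg-CR^{-1}\log R, \tag{17}$$

where $M_0$ does not depend on $R$. In particular, $Rg\le\eta_0+CR^{-1}\log R$.

Any $U\in\mathcal U\cap C^2$ can be mollified to have a bounded Hessian with an arbitrarily small loss in $I$. Hence (16) gives $\eta_0\le\liminf_{R\to\infty}Rg<\infty$. By (17), $I(U_{R'})\to\eta_0$ as $R'\to\infty$. Now apply (16) to $U_{R'}$ with $M=M_0$, and let $R'\to\infty$ with $R$ fixed. This gives $Rg\ge\eta_0-CR^{-1}\log R$. ■

**Theorem 3 (Optimal Band Occupancy with Priced Backlog):** *Assume $\beta^*<1$, fix $\theta$, and let the arrival rates be $\lambda+\theta/R$. In both the practical and the ideal system, as $R\to\infty$,*

$$\inf_{\text{policies}}\Big(\beta+\frac L{R^2}\Big)=\beta^*+\frac{\eta(\theta)}R+O\Big(\frac{\log R}{R^2}\Big).$$

*Proof:* Combine Theorems 1 and 2 with Lemma 4, and use $y_0\cdot\mu=\beta^*+y_0\cdot\theta/R$. ■

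*Remark 1:* By (2), $\eta$ is Lipschitz in $\theta$. A tie therefore need not be exact: it governs the optimum whenever the rates differ from tied rates by a small multiple of $1/R$.

## IV. Mean Waiting Time

From now on, $\theta=0$. We first bound $K$, and then determine $W^*$ without and with a tie.

Let $\Gamma=\mathrm{diag}(\lambda)$ and $\Delta=\{q\ge0:\sum_iq_i\le1\}$. For $k\ge1$, put

$$\nu=\frac{\mathrm{vol}_k(\Pi\Gamma Y^*)}{\mathrm{vol}_k(\Pi\Delta)},\qquad H=\inf_{x_0\in\mathbb R^n}\mathrm E[h(\Gamma y-x_0)],$$

where $y$ is uniform on $Y^*$. Note that $\nu>0$ and $\Pi\Delta=\{x\in\mathcal V:h(x)\le1\}$.

**Lemma 5 (Bounds on the Tradeoff Constant):** *If $k\ge1$, then*

$$0<\frac k8\left[\binom{2k}{k}\nu\right]^{1/k}\le K\le\frac{kH}2\le\frac{k\beta^*}2. \tag{18}$$

*If $Y^*$ is a segment whose endpoints differ by the vector $d$, then*

$$K=\frac{\sum_i\lambda_id_i^2}{4(\max_id_i-\min_id_i)}. \tag{19}$$

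*Proof:* See Appendix B. ■

**Theorem 4 (Mean Waiting Time without a Tie):** *If $\beta^*<1$ and $k=0$, some practical policy has $\beta=\beta^*$ and $W<\infty$.*

*Proof:* Here $\mathcal V=\{0\}$, so $X=\zeta$ satisfies (11). We change Algorithm 1 in two ways. We use $r=\lambda+\xi$. We also reserve the $m$-th place of flow $i$ for its $m$-th packet, and a ticket is not sent until all its packets have arrived.

We still have $B(T)\le\int_0^T\Phi(r)=\beta^*T+y_0\cdot\int_0^T\xi$. Since $\mathrm E\int_0^T\xi=-\mathrm E[X(T)]$ is bounded, $\beta\le\beta^*$.

The number of flow-$i$ places issued by time $t$ lies between $\int_0^tr_i-C$ and $\int_0^tr_i=A_i(t)-X_i(t)$. Thus the tickets issued by an integer time $m$ are full by $m+\tau_m$, where $\tau_m$ is the time needed for $\lceil|X(m)|\rceil$ further arrivals in every flow. By (11), $\tau_m$ has an exponential tail, uniformly in $m$.

Let $T_j$ be the completion time of all tickets issued by the integer time $j$, with $T_j=0$ if there are none. Among these tickets, consider the last one that started as soon as it was issued and full. The band is busy from then until $T_j$, so

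$$T_j\le\max_{1\le m\le j}\{m+\tau_m+\bar\beta(j-m+1)\}+C .$$

Since $\bar\beta<1$, a union bound gives $\mathrm P\{T_j>j+a\}\le Ce^{-ca}$.

Given $t$, let $J\le t$ be the largest integer with $T_J\le t$. Then $t-J$ has a uniform exponential tail, and

$$N(t)\le\sum_i\Big(A_i(t)-\int_0^Jr_i\Big)+C\le n|X(t)|+C(t-J+1).$$

Hence $L<\infty$. Letting $R\to\infty$ in Theorem 3 shows that every policy with $L<\infty$ has $\beta\ge\beta^*$. ■

**Theorem 5 (Optimal Mean Waiting Time with a Tie):** *If $\beta^*<1$ and $k\ge1$, then in both the practical and the ideal system*

$$W^*(\varepsilon)=\frac{K}{\Lambda\varepsilon}+O\Big(\log\frac1\varepsilon\Big)\qquad(\varepsilon\to0). \tag{20}$$

*The implied constant depends on the modes and on $\lambda$. In particular, $W^*(0)=\infty$.*

*Proof:* Write $L^*=\Lambda W^*$ and $\eta=\eta(0)$. Taking $U=0$ in (3) shows that $\eta\ge0$, so Lemma 5 gives $\eta>0$. Theorem 3 with $R=\eta/(2\varepsilon)$ yields

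$$L^*(\varepsilon)\ge R\eta-R^2\varepsilon-C\log R=K/\varepsilon-O(\log(1/\varepsilon)).$$

For the upper bound, note that $L^*$ is nonincreasing. It is convex, because a policy may choose between two policies by an initial coin toss. It is finite on $(0,\infty)$ by Theorem 3.

Let $-R^2$, with $R\ge0$, be a subgradient of $L^*$ at $\varepsilon$. Every policy with $L<\infty$ has $\beta\ge\beta^*$, and therefore

$$L^*(\varepsilon)+R^2\varepsilon\le L+R^2(\beta-\beta^*).$$

The infimum of the right side over these policies is at most $R\eta+C\log(2+R)$. This follows from Theorem 3 for large $R$, and from monotonicity in $R$ for the remaining values. Hence

$$L^*(\varepsilon)\le R\eta-R^2\varepsilon+C\log(2+R).$$

For small $\varepsilon$, the right side is negative if $R>\varepsilon^{-2}$, so $R\le\varepsilon^{-2}$. Since $R\eta-R^2\varepsilon\le K/\varepsilon$, (20) follows. ■

*Remark 2:* For a fixed set of modes, requiring whole packets to start together adds only $O(\log(1/\varepsilon))$ to the optimal mean waiting time.

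*Remark 3:* Suppose that a mode is instead an instantaneous match with cost $b_s$, and scale the costs so that $\beta^*<1$. The proof of Theorem 2 still applies, with $Q$ jumping by $-s$. Algorithm 1 applies with tickets executed at once. Thus (20) also gives the tradeoff between cost and delay in this multi-way dynamic matching model when its dual optimum is not unique.

## V. Performance Evaluation

We evaluate the formulas for three kinds of system. All modes have duration 1, and $\beta^*<1$ is assumed. All values are analytical.

### *A. Full-duplex Cell with Inter-user Interference*

Let a bipartite graph specify which up-link flows can be paired with which down-link flows. Call a set of flows a *conflict set* if no two of them can be paired. By total unimodularity, the vertices of $P$ are the indicator vectors of the conflict sets. Hence $\beta^*$ is the largest total rate of a conflict set.

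By Theorems 4 and 5, this occupancy is attainable with a finite mean waiting time if and only if the heaviest conflict set is unique. If there are exactly two heaviest sets $S$ and $S'$, then (19) gives

$$K=\frac18\sum_{i\in S\triangle S'}\lambda_i. \tag{21}$$

For the link in [1] under symmetrical traffic, this reduces to $W^*(\varepsilon)=1/(8\varepsilon)+O(\log(1/\varepsilon))$.

### *B. Effect of the Number of Terminals*

It was suggested in [1] that several terminals can be treated as one by adding their rates. Suppose that terminal $j\in\{1,\dots,m\}$ has rate $\rho_j$ in each direction. If every up-link can be paired with every down-link, (21) gives $K=\frac14\sum_j\rho_j$, which agrees with that reduction.

Now suppose that only the two directions of the same terminal can be paired. Then $k=m$. In terms of the differences $z_j$ between the two queues of each terminal, (3) maximizes

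$$\inf_z\sum_j\big(\rho_j\,\partial_j^2U+|z_j|\big)\qquad\text{subject to }|\partial_jU|\le1/2 .$$

Averaging over the box $|z_j|\le\sqrt{\rho_j}$ bounds this by $\sum_j\sqrt{\rho_j}$. The bound is attained by $U=\sum_jU_j(z_j)$, where $U_j$ is even and $\rho_jU_j''=(\sqrt{\rho_j}-|z_j|)^+$. Hence

$$K=\frac14\Big(\sum_j\sqrt{\rho_j}\Big)^2 .$$

With equal rates, the leading term of the waiting time is $m$ times that of the single-terminal reduction.

### *C. Simultaneous Transmission of More than Two Flows*

Let $n\ge2$ flows have the same rate $\rho$, and let a transmission carry one packet from each flow in any subset. Then $\beta^*=\rho$, the set $Y^*$ is the probability simplex, and $k=n-1$. Also, $\Pi\Gamma Y^*=\rho\,\Pi\Delta$, so $\nu=\rho^k$ and $H\le\rho k/(k+1)$. By (18) and (20),

$$\frac{k}{8n}\binom{2k}{k}^{1/k}\le\lim_{\varepsilon\to0}\varepsilon W^*(\varepsilon)\le\frac{k^2}{2n^2}.$$

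| $n$ | 2 | 3 | 4 | 8 | $n\to\infty$ |
|---|---|---|---|---|---|
| Lower bound | 0.125 | 0.204 | 0.254 | 0.349 | 0.5 |
| Upper bound | 0.125 | 0.223 | 0.282 | 0.383 | 0.5 |

In this family, $K/(k\beta^*)\to1/2$. The factor $1/2$ in the general bound $K\le k\beta^*/2$ therefore cannot be reduced.

## VI. Conclusion

We determined the optimal tradeoff between band occupancy and mean waiting time, near the minimum occupancy, for centrally scheduled Poisson systems with finitely many modes and $\beta^*<1$. Without tied bottlenecks, the minimum occupancy costs a finite delay. With any number of tied bottlenecks, the delay is $K/(\Lambda\varepsilon)$ up to an additive logarithm. We do not know whether this logarithm can be replaced by a constant. For general systems with $k\ge2$, $K$ is determined by (2) and bounded by (18), but we have no closed form.

## Appendix A
## Proof of Lemma 2

Let $\bar\mu=\sum_i\mu_i$. For $u\in\mathcal U$, define

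$$\mathcal Tu(x)=\min_{z\in\mathcal V}\Big\{\sigma(x-z)+\frac{h(z)}{\bar\mu R^2}+\sum_i\frac{\mu_i}{\bar\mu}\,u(z+e_i)\Big\}.$$

The expression in braces is at least $u(x)+h(z)/(\bar\mu R^2)-C$. At $z=\Pi x$, it is at most $u(x)+h(x)/(\bar\mu R^2)+C$. Hence minimizers exist, and for bounded $x$ they lie in a bounded set independent of $u$. Thus $\mathcal T$ is continuous under locally uniform convergence. It also preserves convexity and membership in $\mathcal U$.

The convex functions in $\mathcal U$ that vanish at zero form a compact convex set. Applying the Schauder–Tychonoff theorem to $u\mapsto\mathcal Tu-\mathcal Tu(0)$ gives a convex $v\in\mathcal U$ and a number $g$ with $\mathcal Tv=v+g/\bar\mu$. Equivalently,

$$v(x)=\min_{z\in\mathcal V}\Big\{\sigma(x-z)+v(z)+\frac1{\bar\mu}\big(\mathcal Av(z)+h(z)/R^2-g\big)\Big\}. \tag{22}$$

Taking $z=\Pi x$ proves the left inequality in (6). Since also $v(x)\le\sigma(x-z)+v(z)$, every minimizer $z$ satisfies

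$$v(x)=\sigma(x-z)+v(z),\qquad\mathcal Av(z)+h(z)/R^2=g. \tag{23}$$

Combining the first equality with $v(x+e_i)\le\sigma(x-z)+v(z+e_i)$ gives $\mathcal Av(x)\le\mathcal Av(z)\le g$. This completes (6).

Convolve the left inequality in (6) with a fixed smooth density dilated to radius $R$, and evaluate at zero. The smoothed $v$ has gradient in $Y$ and Hessian $O(1/R)$, so (4) gives $g\le C/R$. Convexity and (4) also give $\mathcal Av\ge-C/R$. By (23), every minimizer has $h(z)\le CR$, and hence $|z|\le CR$.

To construct the reference process, draw independent flow indices $i$ with probabilities $\mu_i/\bar\mu$. Starting from zero, repeatedly move from $z$ to a minimizer $z'$ of (22) at $x=z+e_i$. The time averages of the laws of $(z,i,z')$ have a weak limit point. Under this limit:

- $z$ and $i$ are independent;
- $z$ and $z'$ have the same law;
- $z'$ is a minimizer at $z+e_i$, because this condition is closed.

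Start $z(t)$ from that common law, and update it at each arrival with the conditional law of $z'$ given $(z,i)$. This process is causal and stationary.

Put $d=z+\Pi e_i-z'$. For $u\in\mathcal U$, we have $u(z+e_i)-u(z')\le\sigma(d)$, with equality for $u=v$ by (23). Taking expectations gives $\mathrm E[\mathcal Au(z)]\le\bar\mu\,\mathrm E[\sigma(d)]=\gamma$, again with equality for $v$. The second equality in (23) now gives (8), and (7) follows. ■

## Appendix B
## Proof of Lemma 5

For the upper bound, take $U\in\mathcal U\cap C^2$, $x_0\in\mathbb R^n$, and $t>0$. The vector field $F(y)=\nabla U(t(\Gamma y-x_0))$ on $Y^*$ has values in $Y$. Its divergence along $\mathcal V$ is $t\sum_i\lambda_i\partial_i^2U$.

At a boundary point $y$ with outer normal $\hat n$, we have $F\cdot\hat n\le\sigma(\hat n)=(y-y_0)\cdot\hat n$. By the divergence theorem, the average divergence of $F$ is at most that of $y-y_0$, which is $k$. Averaging the expression in (3) therefore gives

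$$\eta(0)\le\frac{k}{2t}+tH .$$

Optimizing over $t$ yields $K\le kH/2$. Finally, $H\le\beta^*$, because $\Gamma y\ge0$ implies $h(\Gamma y)\le\lambda\cdot y=\beta^*$.

The lower bound adapts the transport proof of the isoperimetric inequality [19]. We use the following theorem [17], [18]. Given two compactly supported densities of equal mass on a Euclidean space, the gradient of some convex function maps the first to the second. Its Hessian, in the sense of Alexandrov, satisfies the Jacobian equation almost everywhere with respect to the first density.

Let $G$ be the positive definite map $\Pi\Gamma$ restricted to $\mathcal V$, and define $a>0$ by $a^2=\frac k2\big[\binom{2k}k\nu\big]^{1/k}$. Integration over the level sets of $h$ gives

$$\int_{\mathcal V}\Big(\frac{2(a-h)^+}{k}\Big)^kdx=\Big(\frac{2a^2}k\Big)^k\binom{2k}k^{-1}\mathrm{vol}_k(\Pi\Delta)=\det G\cdot\mathrm{vol}_k(Y).$$

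Transport the integrand, divided by $\det G$, to Lebesgue measure on $Y$. Extend the convex potential $U$ from $\{h<a\}$ to $\mathcal V$ as the supremum of its supporting affine functions, and then to $\mathbb R^n$ through $\Pi$. Then $U\in\mathcal U$.

Almost everywhere on $\{h<a\}$, the arithmetic–geometric mean inequality and the Jacobian equation give

$$\frac12\sum_i\lambda_i\partial_i^2U=\frac12\mathrm{tr}(G\nabla^2U)\ge\frac k2\det(G\nabla^2U)^{1/k}=a-h,$$

where the trace and determinant are taken on $\mathcal V$. The distributional Hessian of a convex function is nonnegative, including its singular part. Hence $\frac12\sum_i\lambda_i\partial_i^2U+h\ge a$ on $\mathbb R^n$ in the sense of distributions. Mollifying at arbitrarily small radii gives $\eta(0)\ge a$, which proves (18).

For $k=1$, use the coordinate $d\cdot x$ on $\mathcal V$. The interval $\Pi\Gamma Y^*$ has length $\sum_i\lambda_id_i^2$, and $\Pi\Delta=[\min_id_i,\max_id_i]$. The first interval is a translate of $\nu\,\Pi\Delta$, on which the mean of $h$ is $\nu/2$. Thus (18) gives $\nu/4\le K\le\nu/4$, which is (19). ■
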